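# Averaged Multilevel Stochastic Approximation of the Value-at-Risk and Expected Shortfall with Slowly Decaying Learning Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Crépey, Frikha, Louzi, and Pagès (2024) obtained a central limit theorem for the averaged multilevel stochastic approximation of the value-at-risk and expected shortfall, with learning rate $\gamma_1n^{-\beta}$ and $\beta\in(\frac89,1)$. We analyze the same algorithm for every $\beta\in(0,1)$. We additionally assume that the loss distributions and their bias are smooth near the value-at-risk, and that all recursions start from one deterministic point. The value-at-risk estimator has two phase transitions. Its step size bias is negligible for $\beta>\frac49$, and this threshold is sharp. Its asymptotic variance is constant for $\beta>\frac13$, exactly twice as large for $\beta<\frac13$, and given by a birth and death chain at $\beta=\frac13$. The expected shortfall has a centered Gaussian limit if and only if $\beta>\frac12$. Finally, an extrapolation that needs no extra simulation yields a value-at-risk error of order $\varepsilon$ in probability, at cost $O(\varepsilon^{-5/2})$, for all $\beta\in(0,1)$ and $\gamma_1>0$.

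**Keywords.** value-at-risk; expected shortfall; multilevel stochastic approximation; Polyak-Ruppert averaging; coupling; central limit theorem

## Introduction

Let $X=\mathbb E[\psi(Y,Z)|Y]$ be a loss, where the risk factors $Y$ and $Z$ are independent and $\psi(Y,Z)\in L^2(\mathbb P)$. Its value-at-risk (VaR) $\xi_\star$ and expected shortfall (ES) $\chi_\star$ at level $\alpha\in(0,1)$ are the minimizer and the minimum of
$$V(\xi)=\xi+\frac{\mathbb E[(X-\xi)^+]}{1-\alpha}$$
(Rockafellar and Uryasev, 2000). Bardou, Frikha, and Pagès (2009) compute them by stochastic approximation (SA) from exact samples of $X$. Barrera et al. (2019) use nested Monte Carlo samples instead. Building on Giles (2008) and Frikha (2016), Crépey, Frikha, and Louzi (2023) lower the cost of an accuracy $\varepsilon$ on the VaR from $\varepsilon^{-3}$ to $\varepsilon^{-5/2}$ with a multilevel scheme.

That cost comes with conditions on the learning rate $\gamma_n=\gamma_1n^{-\beta}$, which are summarized in Louzi (2024). Without averaging, one takes $\beta=1$, and $\gamma_1$ must exceed an unknown constant. The averaged multilevel SA (AMLSA) algorithm of Crépey, Frikha, Louzi, and Pagès (2024) leaves $\gamma_1$ free, but its central limit theorem (CLT) requires $\beta>\frac89$. We ask: **what happens to a multilevel correction when the steps of its two recursions are larger than the discrepancy between the two losses that drive them?**

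The gradient is a Heaviside function, so a single sample on which the recursions disagree separates them by a whole step. This separation causes further disagreements, and one may expect the coupling to break down. We show that the variance only doubles. The gap between the recursions stays close to an integer multiple of the current step, and a disagreement that opens a gap is followed by one that closes it. For a constant step this lattice structure is exact. Our main task is to prove that it survives a decaying step (Lemma B.1). The result concerns the behavior of the algorithm and does not give a new complexity exponent. Adaptive inner sampling is cheaper (Giles and Haji-Ali, 2019; Crépey, Frikha, Louzi, and Spence, 2024).

Several tools come from earlier work. Step size expansions based on Poisson equations go back to Talay and Tubaro (1990). See Lamberton and Pagès (2002) for decreasing steps and Dieuleveut, Durmus, and Bach (2020) for stochastic gradient descent. Frikha and Huang (2015) apply Richardson-Romberg extrapolation to SA. For quantile recursions driven by exact samples, Wei et al. (2025) study the lattice chain produced by a constant step, and Li, Lei, and Wu (2026) identify the leading step size bias and remove it by extrapolation. To our knowledge, the multilevel thresholds and the variance transition below are new.

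Section 1 treats AMLSA and Section 2 its extrapolated version. The proofs are in Appendices A–D.

## 1 Averaged Multilevel Stochastic Approximation Algorithm

For $1/h\in\mathbb N^*$, let $X_h=h\sum_{k=1}^{1/h}\psi(Y,Z^{(k)})$, where the $Z^{(k)}$ are i.i.d. copies of $Z$, independent of $Y$. Define $V_h,\xi^h_\star,\chi^h_\star$ by replacing $X$ with $X_h$. Given i.i.d. copies $X_h^{(n)}$ of $X_h$, set
$$\xi^h_n=\xi^h_{n-1}-\gamma_nH_1(\xi^h_{n-1},X_h^{(n)}),\qquad H_1(\xi,x)=1-\frac{\mathbf 1_{x>\xi}}{1-\alpha},$$
$$\overline\xi^h_n=\frac1n\sum_{k=1}^n\xi^h_k,\qquad \chi^h_n=\frac1n\sum_{k=1}^n\Big(\xi^h_{k-1}+\frac{(X_h^{(k)}-\xi^h_{k-1})^+}{1-\alpha}\Big).$$
Throughout, $\gamma_1>0$ and $\beta\in(0,1)$, and **all recursions start from the same deterministic point** $\xi_0$.

Fix $h_0$ and an integer $M\ge2$, and let $h_\ell=h_0M^{-\ell}$. The AMLSA estimators are
$$\overline\xi^L_{\sf ML}=\overline\xi^{h_0}_{N_0}+\sum_{\ell=1}^L\big(\overline\xi^{h_\ell}_{N_\ell}-\overline\xi^{h_{\ell-1}}_{N_\ell}\big),\qquad \chi^L_{\sf ML}=\chi^{h_0}_{N_0}+\sum_{\ell=1}^L\big(\chi^{h_\ell}_{N_\ell}-\chi^{h_{\ell-1}}_{N_\ell}\big).\tag{1}$$
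The levels are independent. At level $\ell$, the two recursions are driven by i.i.d. copies of the pair $(X_{h_\ell},X_{h_{\ell-1}})$, whose members share $Y$ and the first $1/h_{\ell-1}$ inner samples. Unless otherwise stated, we keep the iteration amounts of the known CLT,
$$N_\ell=\Big\lceil h_L^{-2}\Big(\sum_{\ell'=0}^Lh_{\ell'}^{-1/4}\Big)h_\ell^{3/4}\Big\rceil,\tag{2}$$
and we write $\mu=1-M^{-1/4}$.

### 1.1 Convergence Rate Analysis

Let $G_\ell=h_\ell^{-1/2}(X_{h_\ell}-X_{h_{\ell-1}})$. This sequence is bounded in $L^2$. By the conditional CLT, it converges in law to $G=((M-1)\mathbb V\mathrm{ar}(\psi(Y,Z)|Y))^{1/2}\mathfrak N$, where $\mathfrak N$ is standard normal and independent of $Y$.

**Assumption 1.** There is a compact interval $\mathcal I$ whose interior contains $\xi_\star$ and every $\xi_\star^{h_\ell}$, on which the distribution functions $F_X$ and $F_{X_{h_\ell}}$ are $C^\infty$, and such that
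$$\inf_{\ell\ge0}\min_{\mathcal I}f_{X_{h_\ell}}>0,\qquad \|F_{X_{h_\ell}}-F_X\|_{C^r(\mathcal I)}\le C_rh_\ell\quad(r,\ell\ge0).$$

**Assumption 2.** The conditional densities $(x,g)\mapsto f_{X_{h_{\ell-1}}|G_\ell=g}(x)$ exist, are uniformly bounded, and converge locally uniformly to a continuous function $f_g(x)$. Moreover, $\nu:=\mathbb E[|G|f_G(\xi_\star)]>0$.

Apart from $\nu>0$, Assumption 2 is the framework of Crépey, Frikha, Louzi, and Pagès (2024, Lemma 3.1). Assumption 1 asks for more smoothness than they do, but only locally.

Define
$$\nu^+(y)=\mathbb E[(G-y)^+f_G(\xi_\star)],\qquad \nu^-(y)=\mathbb E[(y-G)^+f_G(\xi_\star)].$$

**Lemma 1.** *Under Assumptions 1 and 2, for each $\theta>0$ there is a unique probability $\pi_\theta$ on $\mathbb Z$ such that*
$$\pi_\theta(j)\,\nu^+(\theta j)=\pi_\theta(j+1)\,\nu^-(\theta(j+1)),\qquad j\in\mathbb Z.\tag{3}$$
*The number $\kappa(\theta)=\nu^{-1}\sum_j\pi_\theta(j)(\nu^++\nu^-)(\theta j)$ belongs to $[1,2)$.*

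*Proof.* See Appendix A.

Let $\theta_i(t)=\frac{\gamma_1}{1-\alpha}(\mu/t)^{1/3}M^{-3i/4}$, and define the variance factor
$$\kappa_\beta=\begin{cases}1,&\beta>\frac13,\\[2pt] \mu\sum_{i\ge0}M^{-i/4}\int_0^1\kappa(\theta_i(t))\,\mathrm dt,&\beta=\frac13,\\[2pt] 2,&\beta<\frac13.\end{cases}$$
With $c_{-1}=0$, define the bias coefficients
$$c_\ell=-\frac{\alpha f'_{X_{h_\ell}}(\xi_\star^{h_\ell})}{4f_{X_{h_\ell}}(\xi_\star^{h_\ell})^2},\qquad B_\beta=\frac{\gamma_1\mu^\beta}{1-\beta}\sum_{\ell\ge0}(c_\ell-c_{\ell-1})h_\ell^{-3\beta/4}.$$
The series converges because $c_\ell-c_{\ell-1}=O(h_\ell)$.

**Theorem 1 (Central Limit Theorem for the VaR).** *Under Assumptions 1 and 2, for every $\beta\in(0,1)$ there is a deterministic sequence $\mathfrak b_L=(B_\beta+o(1))h_L^{9\beta/4}$ such that*
$$h_L^{-1}\big(\overline\xi^L_{\sf ML}-\xi_\star^{h_L}-\mathfrak b_L\big)\xrightarrow{\mathcal L}\mathcal N\Big(0,\frac{\kappa_\beta\,\nu}{f_X(\xi_\star)^2}\Big)\quad\text{as }L\uparrow\infty.$$
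*In particular, $h_L^{-1}(\overline\xi^L_{\sf ML}-\xi_\star^{h_L})$ has a centered Gaussian limit if $\beta>\frac49$, and a Gaussian limit of mean $B_{4/9}$ if $\beta=\frac49$. Its absolute value tends to infinity in probability if $\beta<\frac49$ and $B_\beta\ne0$.*

*Proof.* See Appendix C.

For the ES, let
$$\sigma_\ell^2=\frac{\mathbb V\mathrm{ar}\big((X_{h_\ell}-\xi_\star^{h_\ell})^+-(X_{h_{\ell-1}}-\xi_\star^{h_{\ell-1}})^+\big)}{(1-\alpha)^2},\qquad \mathfrak a_L=\frac{\alpha}{4(1-\alpha)N_0}\sum_{k=1}^{N_0}\gamma_k,$$
where the second positive part is omitted for $\ell=0$.

**Theorem 2 (Central Limit Theorem for the ES).** *Under Assumptions 1 and 2, for $\beta\in(\frac14,1)$,*
$$h_L^{-9/8}\big(\chi^L_{\sf ML}-\chi_\star^{h_L}-\mathfrak a_L\big)\xrightarrow{\mathcal L}\mathcal N\Big(0,\ \mu\sum_{\ell\ge0}\sigma_\ell^2h_\ell^{-3/4}\Big).$$
*This convergence holds jointly with that of Theorem 1, with independent limits. For $\beta\le\frac14$, $(\chi^L_{\sf ML}-\chi_\star^{h_L})/\mathfrak a_L\to1$ in probability. Hence $h_L^{-9/8}(\chi^L_{\sf ML}-\chi_\star^{h_L})$ has a centered Gaussian limit if and only if $\beta>\frac12$.*

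*Proof.* See Appendix D.

**Remark 1.** (i) The two VaR thresholds come from opposite ends of the hierarchy. At level 0, the last step has order $h_L^{9\beta/4}$, and it reaches the target accuracy $h_L$ at $\beta=\frac49$. At level $L$, the last step has order $h_L^{3\beta/2}$, and it reaches the discrepancy $h_L^{1/2}$ between the two losses at $\beta=\frac13$.

(ii) Let $\psi(y,z)=y+z$, with $Y$ and $Z$ standard normal. Both assumptions hold, and $c_\ell=\alpha\xi_\star/(4f_X(\xi_\star))$ for every $\ell\ge0$. If $\alpha\ne\frac12$, then $B_\beta\neq0$ for all $\beta$. The threshold $\frac49$ is therefore sharp.

(iii) The bias $\mathfrak a_L$ does not depend on the law of the loss, so it can be subtracted at no cost.

(iv) For $\beta>\frac89$, our variances differ from those displayed in Louzi (2024, Theorem 8). The VaR entry there is $\nu/((1-\alpha)^2\mu)$. That expression is unchanged when $\psi$, $\gamma_1$ and $\xi_0$ are multiplied by a common factor, whereas the error is multiplied by that factor. Our entry has the required scaling. Our ES entry involves the exact $\sigma_\ell^2$ because the coarse levels dominate.

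### 1.2 Complexity Analysis

The cost of (1) is $C\sum_\ell N_\ell/h_\ell$. For a prescribed accuracy $\varepsilon\downarrow0$, take $L=\lceil\ln(h_0/\varepsilon)/\ln M\rceil$.

**Corollary 1.** *Let Assumptions 1 and 2 hold, and let $\gamma_1>0$ be arbitrary.*

*(i) For $\beta\in[\frac49,1)$, the amounts (2) give $\overline\xi^L_{\sf ML}-\xi_\star=O_{\mathbb P}(\varepsilon)$ at cost $O(\varepsilon^{-5/2})$.*

*(ii) For $\beta\in[\frac12,1)$, the amounts $N_\ell=\lceil\varepsilon^{-2}Lh_\ell\rceil$ give $\mathbb E|\chi^L_{\sf ML}-\chi_\star|\le C\varepsilon$ at cost $O(\varepsilon^{-2}|\ln\varepsilon|^2)$.*

*Proof.* See Appendix D.

In Louzi (2024), the cost in (ii) is obtained for the $L^2$ error, with $\beta=1$ and $\gamma_1$ above an unknown constant.

## 2 Extrapolated Multilevel Stochastic Approximation Algorithm

The step size bias of the VaR comes from the coarse levels and its variance from the finest ones. We can thus extrapolate on the former without changing the limiting variance. Let $Q=\lfloor4/(9\beta)\rfloor$ and
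$$\widehat\xi^h_n=\sum_{i=0}^Qa_i\,\overline\xi^h_{\lceil n/2^i\rceil},\qquad a_i=\prod_{0\le i'\le Q,\ i'\ne i}\frac1{1-2^{(i-i')\beta}}.$$
This uses only intermediate values of the running average. Define $\widehat\xi^L_{\sf ML}$ by replacing $\overline\xi$ with $\widehat\xi$ in (1) at the levels $\ell\le L-\sqrt L$. For $\beta>\frac49$, it coincides with $\overline\xi^L_{\sf ML}$.

**Theorem 3 (Central Limit Theorem).** *Under Assumptions 1 and 2, for every $\beta\in(0,1)$ and $\gamma_1>0$,*
$$h_L^{-1}\big(\widehat\xi^L_{\sf ML}-\xi_\star^{h_L}\big)\xrightarrow{\mathcal L}\mathcal N\Big(0,\frac{\kappa_\beta\,\nu}{f_X(\xi_\star)^2}\Big)\quad\text{as }L\uparrow\infty.$$
*With $L$ as in Section 1.2, $\widehat\xi^L_{\sf ML}-\xi_\star=O_{\mathbb P}(\varepsilon)$ at cost $O(\varepsilon^{-5/2})$.*

*Proof.* See Appendix C.

## Key Takeaways

Under Assumptions 1 and 2, with a common starting point and the amounts (2):

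| $\beta$ | VaR step size bias, relative to $h_L$ | VaR variance factor |
|---|---|---|
| $(\frac49,1)$ | negligible | $1$ |
| $\frac49$ | tends to $B_{4/9}$ | $1$ |
| $(\frac13,\frac49)$ | diverges if $B_\beta\ne0$ | $1$ |
| $\frac13$ | diverges if $B_\beta\ne0$ | $\kappa_{1/3}\in[1,2)$ |
| $(0,\frac13)$ | diverges if $B_\beta\ne0$ | $2$ |

Extrapolation removes this bias in every row and leaves the variance unchanged.

## A Auxiliary Results

**Notation.** Constants $c,C>0$ do not depend on $k,n,\ell,L$. Assumption 1 gives $|\xi_\star^{h_\ell}-\xi_\star|\le Ch_\ell$. Fix $\rho>0$ such that $[\xi_\star^{h_\ell}-3\rho,\xi_\star^{h_\ell}+3\rho]\subset\mathcal I$ for all $\ell$. Put $f=f_X(\xi_\star)$, $g_k=\gamma_k/(1-\alpha)$ and $g_0=g_1$.

We work at a level $\ell\ge1$ and drop it from the notation. Write $h=h_\ell$, $s=\sqrt h$, $q=\xi_\star^h$ and $F(e)=F_{X_h}(q+e)$. Let $\mathbb E_k$ and $\mathbb P_k$ denote conditioning on the first $k$ innovations of the level. Set
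$$e_k=\xi_k-q,\qquad I_k=\mathbf 1_{X^{(k)}\le\xi_{k-1}},\qquad \eta_k=I_k-F(e_{k-1}),$$
so that $e_k=e_{k-1}+g_k(\alpha-I_k)$. A tilde marks the corresponding objects for the coarse recursion. Finally, let
$$J_k=I_k-\tilde I_k,\qquad p_k=\mathbb P_{k-1}(J_k\ne0),\qquad D_k=e_k-\tilde e_k,\qquad \Delta_k=\xi_k-\tilde\xi_k=D_k+O(h).$$
We call $\{J_k\neq0\}$ a disagreement.

**Disagreement probabilities.** Conditioning on $G_\ell$ gives
$$\mathbb P_{k-1}(J_k=\mp1)=s\,\nu_\ell^\pm(\xi_{k-1},\Delta_{k-1}/s),\tag{A.1}$$
where
$$\nu_\ell^+(x,y)=\mathbb E\int_{y\wedge G_\ell}^{G_\ell}f_{X_{h_{\ell-1}}|G_\ell}(x-st)\,\mathrm dt,\qquad \nu_\ell^-(x,y)=\mathbb E\int_{G_\ell}^{y\vee G_\ell}f_{X_{h_{\ell-1}}|G_\ell}(x-st)\,\mathrm dt.$$
In $y$, the function $\nu_\ell^+$ is nonincreasing and $\nu_\ell^-$ is nondecreasing. Both are uniformly Lipschitz in $y$ and uniformly bounded at $y=0$. Assumption 2 and the uniform integrability of $(G_\ell)$ yield
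$$\nu_\ell^\pm(x_\ell,y_\ell)\to\nu^\pm(y)\quad\text{whenever }(x_\ell,y_\ell)\to(\xi_\star,y).\tag{A.2}$$
With $d_k=s(\nu_\ell^++\nu_\ell^-)(\xi_{k-1},0)$, we have
$$d_k\le Cs,\qquad |p_k-d_k|\le C|\Delta_{k-1}|.\tag{A.3}$$
Let $\zeta_k^\delta=\mathbf 1\{|e_{k-1}|\vee|\tilde e_{k-1}|>\delta\}$ and $\zeta_k=\zeta_k^\rho$. Since $|F(e_{k-1})-\tilde F(\tilde e_{k-1})|\le p_k$, Assumption 1 gives
$$|D_{k-1}|\le C(p_k+h)\quad\text{on }\{\zeta_k=0\}.\tag{A.4}$$

*Proof of Lemma 1.* We have $s(\nu_\ell^--\nu_\ell^+)(x,y)=F_{X_{h_\ell}}(x)-F_{X_{h_{\ell-1}}}(x-sy)$. Taking $x=\xi_\star$ and $\ell\uparrow\infty$ gives $\nu^-(y)-\nu^+(y)=fy$. Hence $\nu^\pm(0)=\nu/2$. For $y\ge0$, it follows that $\nu^+(y)\le\nu/2$ and $\nu^-(y)\ge fy$, and symmetric bounds hold for $y\le0$. Thus (3) determines $\pi_\theta$ from $\pi_\theta(0)$, with factorial decay. After normalization, $0<\pi_\theta(0)<1$.

Summing (3) gives $\sum_jj\pi_\theta(j)=0$. Since $\nu^++\nu^-$ is convex, $\kappa(\theta)\ge1$. Using (3) again,
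$$\nu\kappa(\theta)=2\sum_{j\ge0}\pi_\theta(j)\nu^+(\theta j)+2\sum_{j\le0}\pi_\theta(j)\nu^-(\theta j)\le(1+\pi_\theta(0))\nu<2\nu.\qquad\square$$

**Lemma A.1.** *(i) For all $\delta,A>0$, $\mathbb P(|e_n|>\delta)\le C_{\delta,A}n^{-A}$.*

*(ii) $\mathbb Ee_n^2\le Cg_n$ and $\mathbb Ee_n^4\le Cg_n^2$.*

*(iii) $\mathbb ED_n^2\le C(sg_n+g_n^2)$.*

Parts (i) and (ii) also apply to $\tilde e$ and to level 0. Since $|e_n|\le C(1+n)$, part (i) shows that any polynomial in $(e_{k-1},\tilde e_{k-1})$, multiplied by $\zeta^\delta_k$, has $L^1$ norm $O(k^{-A})$ for every $A$.

*Proof.* (i) On $\{e_n>\delta\}$, let $j$ be the least index such that $e_j,\dots,e_n>\delta/2$. Either $j=0$ or $e_j\le\delta/2+g_j$. For $j<k\le n$, we have $F(e_{k-1})-\alpha\ge c_\delta>0$. With $\Sigma=\sum_{j<k\le n}g_k$, this gives
$$-\sum_{j<k\le n}g_k\eta_k\ge\delta-e_j+c_\delta\Sigma.$$
Let $n$ be large and apply Azuma's inequality for each fixed $j$.

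If $j\ge n/2$, the right side is at least $\delta/4+c_\delta\Sigma$, and $\sum_{j<k\le n} g_k^2\le2g_n\Sigma$. The probability is at most $e^{-c/g_n}$.

If $j<n/2$, then $\Sigma\ge ng_n/2$, the right side is at least $c_\delta\Sigma/2$, and $\sum_{j<k\le n} g_k^2\le g_1\Sigma$. The probability is at most $e^{-cng_n}$.

Sum over $j$, and argue symmetrically for $\{e_n<-\delta\}$.

(ii) Expand $e_k^{2a}$ and use $e(F(e)-\alpha)\ge ce^2\mathbf 1_{|e|\le\rho}$ and (i). Successively for $a=1,2$, we obtain
$$\mathbb Ee_k^{2a}\le(1-cg_k)\mathbb Ee_{k-1}^{2a}+Cg_k^{a+1}.$$
Since $g_{k-1}/g_k=1+o(g_k)$, an induction from a large fixed index concludes.

(iii) We have
$$\mathbb E_{k-1}D_k^2=D_{k-1}^2-2g_kD_{k-1}\big(F(e_{k-1})-\tilde F(\tilde e_{k-1})\big)+g_k^2p_k.$$
On $[-\rho,\rho]$, $F'\ge c$ and $|F(e)-\tilde F(e)|\le Ch|e|$. By (A.3), $p_k\le C(s+|D_{k-1}|)$. Young's inequality, (i) and (ii) then give
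$$\mathbb ED_k^2\le(1-cg_k)\mathbb ED_{k-1}^2+Cg_k(sg_k+g_k^2).$$
The same induction applies. $\square$

Call a family of smooth functions $(\varphi_\ell)_{\ell\ge0}$ *regular* if, in every $C^r$ norm, it is bounded and $\varphi_\ell-\varphi_{\ell-1}=O(h_\ell)$. Numbers are viewed as constant functions.

**Lemma A.2.** *Let $u(e)=e$ or $u(e)=V_h(q+e)-V_h(q)$, and fix an integer $r\ge2/\beta$. There are regular families of numbers $b_j$ and of compactly supported functions $\Phi_j$, with $\Phi_j(0)=0$, such that*
$$u(e_{k-1})=\sum_{j=1}^{r-1}b_jg_k^j+\sum_{j=0}^{r-1}g_k^{j-1}\big(\Phi_j(e_{k-1})-\Phi_j(e_k)\big)-A_k\eta_k+R_k,\tag{A.5}$$
*where $\mathbb E|R_k|\le Ck^{-2}$ and*
$$A_k=\sum_{j=0}^{r-1}g_k^j\int_{\alpha-1}^\alpha\Phi_j'(e_{k-1}+g_kt)\,\mathrm dt.$$
*In the first case, $\Phi_0'(0)=1/F'(0)$ and $b_1=(1-\alpha)c_\ell$. In the second, $\Phi_0'(0)=0$ and $b_1=\alpha/4$.*

*Proof.* Let $\varsigma_i=F\cdot(\alpha-1)^i+(1-F)\alpha^i$, so that $\varsigma_1=\alpha-F$. On $[-3\rho,3\rho]$, set $u_0=u$ and define recursively
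$$b_j=u_j(0),\qquad \Phi_j(e)=\int_0^e\frac{u_j(t)-b_j}{F(t)-\alpha}\,\mathrm dt,\qquad u_{j+1}=\sum_{i=2}^{j+2}\frac{\varsigma_i}{i!}\Phi_{j+2-i}^{(i)}.$$
The integrand equals $\int_0^1u_j'(tx)\,\mathrm dx\big/\int_0^1F'(tx)\,\mathrm dx$, and the denominator is bounded below. By induction, all these families are regular. Multiply each $\Phi_j$ by a fixed smooth cutoff that equals 1 on $[-2\rho,2\rho]$ and is supported in $(-3\rho,3\rho)$.

Let $\Phi^g=\sum_{j<r}g^j\Phi_j$ and
$$P_g\varphi(e)=F(e)\varphi(e+g(\alpha-1))+(1-F(e))\varphi(e+g\alpha).$$
For $|e|\le\rho$ and $g\le g_1$, Taylor's formula gives
$$g^{-1}(P_g\Phi^g-\Phi^g)(e)=-u(e)+\sum_{j=1}^{r-1}b_jg^j+O(g^r).$$
For $|e|>\rho$, the same identity holds with an error $O(1+|e|)$. As $I_k$ takes two values,
$$\Phi^{g_k}(e_k)-P_{g_k}\Phi^{g_k}(e_{k-1})=-g_kA_k\eta_k.$$
Together with Lemma A.1(i), this proves (A.5).

Finally, $b_1=\frac12\alpha(1-\alpha)\Phi_0''(0)$, and $\Phi_0'=u/(F-\alpha)$ near 0. In the first case, $\Phi_0''(0)=-F''(0)/(2F'(0)^2)$. In the second, $u'=(F-\alpha)/(1-\alpha)$, so $\Phi_0'(e)=e/(2(1-\alpha))+O(e^2)$. $\square$

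For either choice of $u$, define the bounded martingale increments
$$m_k=\tilde A_k\tilde\eta_k-A_k\eta_k=-A_k(\eta_k-\tilde\eta_k)-(A_k-\tilde A_k)\tilde\eta_k.\tag{A.6}$$
By regularity, $|A_k-\tilde A_k|\le C((|D_{k-1}|\wedge1)+h)$. Also $p_k-p_k^2\le\mathbb E_{k-1}(\eta_k-\tilde\eta_k)^2\le p_k$. With (A.4), these bounds give
$$\mathbb E_{k-1}m_k^2\le C(p_k+h+\zeta_k).\tag{A.7}$$

## B The Coupled Recursions

In Appendices B and C, we take $u(e)=e$. Let $w_k=g_k^{-1}-g_{k-1}^{-1}$ for $k\ge2$. This sequence is decreasing and of order $k^{\beta-1}$. From $\Delta_0=0$ and $\Delta_k=\Delta_{k-1}-g_kJ_k$, we get
$$\Delta_n=g_n(K_n+\Theta_n),\qquad K_n=-\sum_{k=1}^nJ_k\in\mathbb Z,\qquad \Theta_n=\sum_{k=2}^nw_k\Delta_{k-1}.\tag{B.1}$$
Thus $\Theta_n$ measures how far the decay of the step has moved the gap off the lattice.

Let $O_k=\mathbf 1\{|K_k|>|K_{k-1}|\}$ indicate that the gap opens at time $k$. Then
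$$|J_k|=2O_k-(|K_k|-|K_{k-1}|),\tag{B.2}$$
$$|\mathbb E_{k-1}O_k-d_k|\le Cg_k|\Theta_{k-1}|+Cs\mathbf 1_{K_{k-1}\ne0}.\tag{B.3}$$
To see (B.3), suppose first that $K_{k-1}=0$. Then $O_k=|J_k|$ and (A.3) applies. If $K_{k-1}>0$, then $O_k=\mathbf 1_{J_k=-1}$ and $\Delta_{k-1}\ge-g_{k-1}|\Theta_{k-1}|$. We conclude by (A.1), since $\nu_\ell^+$ is nonincreasing and Lipschitz in $y$. The case $K_{k-1}<0$ is symmetric.

**Lemma B.1.** *Let $\beta\le\frac13$ and let $N\ge s^{-3}$ be an integer. Set $T=\lceil s^{\beta/2-1}\rceil$, $\mathcal E=\{J_1=\dots=J_T=0\}$ and $\Theta^*=\max_{n\le N}|\Theta_n|$. Then*
$$\mathbb P(\mathcal E^c)\le Cs^{\beta/2},\qquad g_N\mathbb E[\mathbf 1_{\mathcal E}\Theta^*]\le Cs^{1+\beta/2},\qquad \sum_{T<k\le N}\mathbb E[\mathbf 1_{\mathcal E}p_k]\le CNs.$$

*Proof.* *Step 1. The first disagreement.* Until it occurs, $\Delta_{k-1}=0$ and $p_k\le Cs$. Since $Ts\le2s^{\beta/2}$, the first bound follows.

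*Step 2. Disagreements are controlled by $\Theta$.* Let $\vartheta=\mathbb E[\mathbf 1_{\mathcal E}\Theta^*]$, which is finite. Let $(\omega_k)$ be nonnegative and nonincreasing. On $\mathcal E$ we have $K_T=0$, so summation by parts gives $\sum_{T<k\le N}\omega_k(|K_k|-|K_{k-1}|)\ge0$. The event $\mathcal E$ is known at time $T$. Hence (B.2) and (B.3) imply
$$\sum_{T<k\le N}\omega_k\mathbb E[\mathbf 1_{\mathcal E}p_k]\le2\sum_{T<k\le N}\omega_k\mathbb E[\mathbf 1_{\mathcal E}O_k]\le C\sum_{T<k\le N}\omega_k(s+g_k\vartheta).\tag{B.4}$$

*Step 3. $\Theta$ is controlled by the disagreements.* Let $\tau=T^{2\beta-1}$, and note that $s\le2/T\le2\tau$. On $\mathcal E$,
$$\Theta_n=\sum_{T<k\le n}w_k\big(q-\tilde q+e_{k-1}-\tilde e_{k-1}\big).$$
Insert (A.5) for both recursions, and bound the four resulting parts uniformly in $n\le N$.

- The terms $q-\tilde q$ and $b_j-\tilde b_j$ are $O(h)$. They contribute at most $Ch/g_N$.
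- The weights $w_kg_k^{j-1}$ are $O(k^{2\beta-1})$ and have increments $O(k^{2\beta-2})$. The $\Phi_j$ are bounded and $2\beta<1$, so by summation by parts the terms in $\Phi_j$ contribute at most $C\tau$.
- The remainders contribute at most $C\sum_{k>T}w_kk^{-2}\le C\tau$ in $L^1$.
- By Doob's inequality, (A.7), and (B.4) with $\omega_k=w_k^2$,
$$\mathbb E\max_{n\le N}\Big|\mathbf 1_{\mathcal E}\sum_{T<k\le n}w_km_k\Big|^2\le C\sum_{k>T}w_k^2(s+g_k\vartheta+k^{-2})\le C\tau(\tau+\vartheta).$$

Therefore $\vartheta\le C(h/g_N+\tau+\sqrt{\tau\vartheta})$, and so $\vartheta\le C(h/g_N+\tau)$.

*Step 4. Conclusion.* We have $g_N\le Cs^{3\beta}$ and $\tau\le s^{(1-\beta/2)(1-2\beta)}\le s^{1-5\beta/2}$. This gives the second bound. The third follows from (B.4) with $\omega_k=1$, because $\sum_{k\le N}g_k\le CNg_N$. $\square$

The amounts (2) satisfy, uniformly in $\ell\le L$,
$$N_\ell\sim\mu^{-1}h_L^{-9/4}h_\ell^{3/4},\qquad N_\ell\ge h_\ell^{-3/2},\qquad \frac{\sqrt{h_\ell}}{N_\ell}\sim\mu h_L^2M^{-(L-\ell)/4}.\tag{B.5}$$
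Let $\kappa_{\beta,i}=\kappa_\beta$ for $\beta\ne\frac13$, and $\kappa_{1/3,i}=\int_0^1\kappa(\theta_i(t))\,\mathrm dt$.

**Lemma B.2.** *Fix $i\ge0$ and let $\ell=L-i$ and $N=N_\ell$. As $L\uparrow\infty$,*
$$\frac1{Ns}\sum_{k\le N}p_k\to\kappa_{\beta,i}\,\nu\quad\text{in probability}.$$

*Proof.* Here $N\asymp s^{-3}$ and $g_N\asymp s^{3\beta}$. By (A.2) and Lemma A.1(i), $(Ns)^{-1}\sum_{k\le N}d_k\to\nu$ in probability.

*Case $\beta>\frac13$.* By (A.3) and Lemma A.1(iii),
$$\frac1N\sum_{k\le N}\mathbb E|p_k-d_k|\le C(\sqrt{sg_N}+g_N+h)=o(s).$$

*Case $\beta<\frac13$.* We may work on $\mathcal E$, where the indices $k\le T$ contribute $O(Ts)=o(Ns)$. Sums in this case run over $T<k\le N$. By Lemma B.1, the martingales $\mathbf 1_{\mathcal E}\sum(|J_k|-p_k)$ and $\mathbf 1_{\mathcal E}\sum(O_k-\mathbb E_{k-1}O_k)$ have second moments $O(Ns)$.

By (B.1), $|K_k|\le|\Delta_k|/g_N+\Theta^*$ for $k\le N$. Lemmas A.1(iii) and B.1 then give $K_N=O_{\mathbb P}(1)$. Summing (B.2), we obtain
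$$\sum p_k=2\sum\mathbb E_{k-1}O_k+o_{\mathbb P}(Ns).$$
Next, (A.4) and Lemmas A.1(i) and B.1 give $\sum\mathbb E[\mathbf 1_{\mathcal E}|\Delta_{k-1}|]\le CNs$. Since $K$ is integer valued,
$$\frac1N\sum\mathbb P(\mathcal E,\ K_{k-1}\ne0)\le\frac{Cs}{g_N}\to0.$$
Also $\sum g_k|\Theta_{k-1}|\le CNg_N\Theta^*=o_{\mathbb P}(Ns)$. By (B.3), $\sum p_k=2\sum d_k+o_{\mathbb P}(Ns)$.

*Case $\beta=\frac13$.* Lemma B.1 gives $\Theta^*\to0$ in probability. Lemma A.1(iii) and (A.3) give $\mathbb E(\Delta_k/g_k)^2\le C$ for $k\le N$, and
$$\frac1N\sum_{k\le N}\mathbb E(p_k/s)^2\le\frac CN\sum_{k\le N}(N/k)^{2/3}\le C.\tag{B.6}$$
By (B.1), the random probability measures $\Pi_L=N^{-1}\sum_{k\le N}\delta_{(k/N,K_{k-1})}$ on $[0,1]\times\mathbb Z$ are tight. Every subsequential limit in law has the form $\mathrm dt\,\varpi_t(j)$, where $\varpi_t$ is a probability on $\mathbb Z$.

Fix $j$ and rationals $0<a<b\le1$. During $aN<k\le bN$, the numbers of jumps of $K$ from $j$ to $j+1$ and from $j+1$ to $j$ differ by at most one. By (B.6), each differs from its compensator by $O_{\mathbb P}(\sqrt{Ns})$. On this range, $g_{k-1}/s-\theta_i(k/N)\to0$ uniformly. Divide by $Ns$ and use (A.1), (A.2), (B.1) and Lemma A.1(i). We find that, almost surely,
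$$\int_a^b\Big[\varpi_t(j)\nu^+(\theta_i(t)j)-\varpi_t(j+1)\nu^-(\theta_i(t)(j+1))\Big]\mathrm dt=0.$$
By Lemma 1, $\varpi_t=\pi_{\theta_i(t)}$ for almost every $t$. The limit is deterministic, so $\Pi_L$ converges in probability.

Now restrict $(Ns)^{-1}\sum p_k$ to the indices with $k>aN$ and $|K_{k-1}|\le j_0$. By (A.1) and (A.2), the restricted sum converges in probability to
$$\int_a^1\sum_{|j|\le j_0}\pi_{\theta_i(t)}(j)\,(\nu^++\nu^-)(\theta_i(t)j)\,\mathrm dt.$$
By (B.6), tightness and the Cauchy-Schwarz inequality, we may let $a\downarrow0$ and $j_0\uparrow\infty$. $\square$

## C Proofs of Theorems 1 and 3

*Step 1. Expansion of one level.* Let $S^\ell_n=\sum_{k\le n}m_k$. We claim that, for $n\ge2$,
$$\overline\xi^{h_\ell}_n-\overline\xi^{h_{\ell-1}}_n-(q-\tilde q)=\sum_{1\le j<1/\beta}\frac{(b_j-\tilde b_j)g_1^j}{1-j\beta}\,n^{-j\beta}+\frac{S^\ell_n}n+\mathcal R^\ell_n,\tag{C.1}$$
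with $\mathbb E|\mathcal R^\ell_n|\le Cn^{-1}(\sqrt{s/g_n}+\ln n)$.

To prove this, average (A.5) for both recursions. Replacing $e_{k-1}$ by $e_k$ in the average costs $O(1/n)$ in $L^1$. The sum $\sum_{k\le n}k^{-j\beta}$ equals $n^{1-j\beta}/(1-j\beta)+O(1)$ if $j\beta<1$, and is $O(\ln n)$ otherwise. For $j\ge1$, the sums involving $\Phi_j$ are bounded, by summation by parts.

For $j=0$, let $\Gamma_k=\Phi_0(e_k)-\tilde\Phi_0(\tilde e_k)$. Then $|\Gamma_k|\le C(|D_k|+h|\tilde e_k|)$, so $\mathbb E|\Gamma_k|\le C(\sqrt{sg_k}+g_k)$. The claim follows from
$$\sum_{k\le n}\frac{\Gamma_{k-1}-\Gamma_k}{g_k}=\frac{\Gamma_0}{g_1}-\frac{\Gamma_n}{g_n}+\sum_{k=2}^nw_k\Gamma_{k-1}.$$
The expansion also holds at level 0 with the coarse terms omitted, by Lemma A.1(ii) and because $h_0$ is a constant.

By (B.5), for any $n_\ell\asymp N_\ell$,
$$\sum_{\ell\le L}\mathbb E|\mathcal R^\ell_{n_\ell}|\le Ch_L(N_Lg_{N_L})^{-1/2}+CLh_L^{3/2}=o(h_L).\tag{C.2}$$

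*Step 2. The bias.* Let $\mathfrak b_L$ be the sum over $\ell\le L$ of the deterministic terms on the right of (C.1), with $n=N_\ell$. Recall that $|b_j-\tilde b_j|\le Ch_\ell$. For $0<a\le1$, (B.5) gives
$$\sum_{\ell\le L}h_\ell N_\ell^{-a}\le Ch_L^{9a/4}.\tag{C.3}$$
The terms with $j\ge2$ are therefore $o(h_L^{9\beta/4})$. Since $b_1g_1=c_\ell\gamma_1$, dominated convergence yields $h_L^{-9\beta/4}\mathfrak b_L\to B_\beta$.

*Step 3. Levels far from $L$.* We show that, for any deterministic $n_\ell\le N_\ell$ and any $\delta>0$,
$$\lim_{i\uparrow\infty}\limsup_{L\uparrow\infty}\mathbb P\Big(\sum_{\ell\le L-i}\frac{|S^\ell_{n_\ell}|}{N_\ell}>\delta h_L\Big)=0.\tag{C.4}$$
For $\ell\le L/4$, we use $\mathbb E(S^\ell_n)^2\le Cn$ and $\sum_{\ell\le L/4}N_\ell^{-1/2}\le Ch_L^{33/32}$.

Let $\ell>L/4$ and $n\le N_\ell$. If $\beta>\frac13$, then (A.3), (A.7), Lemma A.1 and $g_{N_\ell}\le Cs$ give $\mathbb E(S^\ell_n)^2\le CN_\ell s$. If $\beta\le\frac13$, then (A.7) and Lemma B.1 give
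$$\mathbb E[\mathbf 1_{\mathcal E}(S^\ell_n)^2]\le C(T+N_\ell s)\le CN_\ell s.$$
The events $\mathcal E$ hold at all these levels, except with probability at most $C\sum_{\ell>L/4}h_\ell^{\beta/4}\to0$. Finally, $\sum_{\ell\le L-i}(\sqrt{h_\ell}/N_\ell)^{1/2}\le Ch_LM^{-i/8}$ by (B.5). This proves (C.4).

*Step 4. Levels near $L$.* Fix $i$, and let $\ell=L-i$, $N=N_\ell$ and $\delta\in(0,\rho\wedge1]$. Suppose that $\zeta_k^\delta=0$ and $g_k\vee s\le\delta$. By Lemma A.2, (A.3) and (A.4),
$$|A_k-1/f|\le C\delta,\qquad p_k\le C\delta,\qquad (A_k-\tilde A_k)^2\le C\delta(p_k+h).$$
Then (A.6) gives
$$|\mathbb E_{k-1}m_k^2-p_k/f^2|\le C\sqrt\delta\,(p_k+h).$$
By Lemma A.1(i), the number of other indices $k$ is $O_{\mathbb P}(1)$. As $\delta$ is arbitrary, Lemma B.2 implies that $(Ns)^{-1}\sum_{k\le N}\mathbb E_{k-1}m_k^2\to\kappa_{\beta,i}\nu/f^2$ in probability.

The $m_k$ are bounded and $Ns\to\infty$, so the Lindeberg condition holds. The CLT for martingale arrays (Hall and Heyde, 1980, Corollary 3.1) and (B.5) give
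$$\frac{S^{L-i}_{N}}{h_LN}\xrightarrow{\mathcal L}\mathcal N\Big(0,\ \mu M^{-i/4}\frac{\kappa_{\beta,i}\,\nu}{f^2}\Big).$$
The levels are independent and $\sum_i\mu M^{-i/4}\kappa_{\beta,i}=\kappa_\beta$. Together with (C.1), (C.2) and (C.4), this proves Theorem 1.

*Step 5. Extrapolation.* The $a_i$ are the Lagrange weights at 0 for the nodes $2^{i\beta}$. Hence $\sum_ia_i=1$, and
$$\sum_ia_i\lceil n/2^i\rceil^{-j\beta}=O(1/n),\qquad1\le j\le Q.$$
Apply (C.1) at the times $\lceil N_\ell/2^i\rceil$. By (C.3), the deterministic terms of the levels $\ell\le L-\sqrt L$ sum to $O(h_L^{9(Q+1)\beta/4}+h_L^{3/2})$. This is $o(h_L)$ because $(Q+1)\beta>\frac49$. Their random terms are $o_{\mathbb P}(h_L)$ by (C.2) and (C.4).

The deterministic terms of the other levels sum to $O(M^{\sqrt L}h_LN_L^{-\beta})=o(h_L)$. Thus $\widehat\xi^L_{\sf ML}=\overline\xi^L_{\sf ML}-\mathfrak b_L+o_{\mathbb P}(h_L)$, which gives the CLT of Theorem 3. Its last assertion follows from $|\xi_\star^{h_L}-\xi_\star|\le Ch_L$ and $\sum_\ell N_\ell/h_\ell\le Ch_L^{-5/2}$. $\square$

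## D Proofs of Theorem 2 and Corollary 1

Here we take $u(e)=V_h(q+e)-V_h(q)$.

*Step 1. Expansion of one level.* The $k$-th summand of $\chi_n^h$ equals
$$q+\frac{(X^{(k)}-q)^+}{1-\alpha}+U_k,\qquad U_k=\int_0^{e_{k-1}}H_1(q+t,X^{(k)})\,\mathrm dt,$$
and $\mathbb E_{k-1}U_k=u(e_{k-1})$. For each $t$, the probability that $H_1(q+t,X^{(k)})\ne H_1(\tilde q+t,\tilde X^{(k)})$ is at most $Cs$. The Cauchy-Schwarz inequality and Lemma A.1 give
$$\mathbb E(U_k-\tilde U_k)^2\le C\,\mathbb E[D_{k-1}^2+s\tilde e_{k-1}^2]\le C(sg_k+g_k^2).$$
Since $\Phi_0'(0)=\tilde\Phi_0'(0)=0$, we have
$$|A_k|\le C(|e_{k-1}|+g_k),\qquad |A_k-\tilde A_k|\le C(|D_{k-1}|+h|\tilde e_{k-1}|+hg_k).$$
By (A.6), (A.3) and Lemma A.1, it follows that
$$\mathbb Em_k^2\le C\big(sg_k+g_k\|D_{k-1}\|_2+\|D_{k-1}\|_2^2\big)\le C(sg_k+g_k^2).$$
Moreover, $\mathbb E|\Phi_0(e_k)|\le C\mathbb Ee_k^2\le Cg_k$. By summation by parts, the sums involving the $\Phi_j$ in (A.5) are $O(\ln n)$ in $L^1$.

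The coefficient $b_1=\alpha/4$ is the same for both recursions, so it cancels when $\ell\ge1$. Omitting the coarse terms when $\ell=0$, we obtain, for $n\geq2$,
$$\chi_n^{h_\ell}-\chi_n^{h_{\ell-1}}-(\chi_\star^{h_\ell}-\chi_\star^{h_{\ell-1}})=\mathbf 1_{\ell=0}\frac\alpha{4n}\sum_{k\le n}g_k+\frac1n\sum_{k\le n}W_k^\ell+\mathcal M_n^\ell+\mathcal Q_n^\ell.\tag{D.1}$$
The $W^\ell_k$ are i.i.d. and centered, with variance $\sigma_\ell^2\le Ch_\ell$. The variable $\mathcal M_n^\ell$ is centered. Since $\sum_{k\le n}g_k^2\le C(ng_n^2+\ln n)$,
$$\mathbb E(\mathcal M_n^\ell)^2\le\frac Cn\Big(sg_n+g_n^2+\frac{\ln n}n\Big),\qquad \mathbb E|\mathcal Q_n^\ell|\le C\Big(hg_n^2+\frac{\ln n}n\Big).\tag{D.2}$$

*Step 2. Proof of Theorem 2.* By (B.5), (C.3), (D.2) and the independence of the levels,
$$\mathbb E\Big|\sum_{\ell\le L}(\mathcal M^\ell_{N_\ell}+\mathcal Q^\ell_{N_\ell})\Big|\le C\big(h_L^{1+3\beta/4}+h_L^{3/4+3\beta/2}+h_L^{9(2\beta\wedge1)/4}+Lh_L^{3/2}\big).$$
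This is $o(h_L^{9/8})$ if $\beta>\frac14$. Since $\mathfrak a_L\asymp h_L^{9\beta/4}$, it is $o(\mathfrak a_L)$ if $\beta\le\frac14$.

For fixed $\ell$, the classical CLT shows that $h_L^{-9/8}N_\ell^{-1}\sum_{k\le N_\ell}W_k^\ell$ converges in law to $\mathcal N(0,\mu\sigma_\ell^2h_\ell^{-3/4})$. Its variance is at most $Ch_\ell^{1/4}$, uniformly in $L$, so the sum over $\ell$ converges to the stated Gaussian law. This proves the assertions for both ranges of $\beta$.

Up to arbitrarily small errors in probability, the ES fluctuation depends on finitely many first levels. By (C.4), the VaR fluctuation depends in the same sense on finitely many last levels. The two limits are therefore independent. Finally, $h_L^{-9/8}\mathfrak a_L\to0$ if and only if $\beta>\frac12$.

*Step 3. Proof of Corollary 1.* Part (i) follows from Theorem 1 and the last two bounds of Appendix C.

For (ii), we have $N_\ell\ge c/h_\ell$ and $\beta\ge\frac12$, so $g_{N_\ell}^2\le C/N_\ell\le Ch_\ell$. Furthermore,
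$$\sum_{\ell\le L}\frac{h_\ell}{N_\ell}\le C\varepsilon^2,\qquad \sum_{\ell\le L}\frac{\ln N_\ell}{N_\ell}\le C\varepsilon,\qquad g_{N_0}\le C\varepsilon.$$
By (D.1) and (D.2), $\mathbb E|\chi^L_{\sf ML}-\chi_\star^{h_L}|\le C\varepsilon$. The cost is $O(\varepsilon^{-2}L^2)$.

It remains to bound the nesting bias. By exchangeability, $\mathbb E[X_{h_{\ell-1}}|X_{h_\ell}]=X_{h_\ell}$. Hence, for every $x$, Assumption 2 gives
$$0\le(1-\alpha)(V_{h_{\ell-1}}-V_{h_\ell})(x)=\mathbb E\Big[|X_{h_{\ell-1}}-x|\,\big|\mathbf 1_{X_{h_{\ell-1}}>x}-\mathbf 1_{X_{h_\ell}>x}\big|\Big]\le Ch_\ell\,\mathbb EG_\ell^2.$$
Since $V_{h_\ell}\to V$ uniformly, summing over $\ell>L$ yields $|\chi_\star^{h_L}-\chi_\star|\le Ch_L\le C\varepsilon$. $\square$
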